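# A SHORT PROOF OF THE PRINCIPLE OF OPTIMALITY WHEN AVERAGE GROWTH IS DISCOUNTED

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Durán's (2002) theorem on stochastic recursive programs with unbounded returns, under his assumptions. Shocks are independent and identically distributed, constraints are continuous and compact valued, and the aggregator is continuous, and strictly increasing and Lipschitz in the future return. Current returns are bounded in absolute value by a continuous weight whose expectation is continuous and whose expected growth is discounted. Then the value function is continuous and bounded with respect to the weight, optimal plans exist, and a feasible plan is optimal if and only if it attains the maximum in the Bellman equation almost surely at every date. Once the Bellman equation is solved, everything is read from one monotone sequence of real numbers.

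*Keywords:* Dynamic programming, Principle of optimality, Weighted norms, Recursive utility.

*JEL classification numbers:* C61.

## 1 INTRODUCTION

This paper gives a short and complete proof of the main result of Durán (2002, theorem 1). That result links a stochastic recursive program to its Bellman equation when the objective may be non additive and returns are bounded only by a weight function whose expected growth is discounted (assumptions 1 to 4 below). We keep all of its conclusions and add no hypothesis.

The usual way to solve a Bellman equation is the contraction argument of Blackwell (1965) and Denardo (1967), which Wessels (1977) and Boyd (1990) adapted to weighted norms. Most of Durán's effort goes into the next task, relating that solution to contingent plans. He puts a topology on the space of plans, builds a second weight on it, studies the continuity of that weight and of its expectation, and obtains total return from a second contraction. He then shows that optimal plans attain the maximum in the Bellman equation by an induction in which the tail of a plan is replaced by an optimal one.

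The closest later argument we know is that of Bäuerle, Jaśkiewicz and Nowak (2021, theorem 5.1), for a related model with a non-linear discount function. They need no topology on plans. They construct total return by a Cauchy estimate, evaluate a maximizing policy by a second fixed point argument, and then compare it with all other policies. Their theorem gives no necessary condition for optimality. Peng, Stachurski and Yeh (2026) do give one, but for stationary policies that are optimal from all states at once. Durán's condition concerns any history dependent plan that is optimal from a single state.

Here one argument replaces these separate steps. Fix a solution $f$ of the Bellman equation and a feasible plan. Let $u_N$ be the return from following the plan for $N$ periods and then receiving $f$. This sequence is bounded and non increasing, and it drops at step $N$ exactly when the plan misses the maximum at date $N$ with positive probability. Its first term is the value of $f$ at the initial state, and its limit is the total return of the plan. So total return exists, it is at most $f$, and we know when it equals $f$.

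The ingredients have precedents, and our contribution is the economy of the proof. The operators on histories and the comparison of terminal payoffs $f$ and $0$ appear in Bäuerle, Jaśkiewicz and Nowak (2021). The sequence $(u_N)$ is a non additive counterpart of the supermartingale behind the thrifty and equalizing strategies of Dubins and Savage (1965). For additive programs see Hernández-Lerma and Muñoz de Ozak (1992) and Karatzas and Sudderth (2010). Shapiro (2017) and Šmíd (2026) explain, for finite horizons, why necessity calls for strict monotonicity. From outside the paper we use only Fatou's lemma, Tonelli's theorem and the maximum theorem with a Borel maximizer.

Section 2 describes the program and solves the Bellman equation. Section 3 introduces plans and proves the theorem. Section 4 discusses the assumptions and the steps that have been dropped.

## 2 SOLVING THE BELLMAN EQUATION

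Shocks are drawn independently from a Borel set $Z\subset\mathbb R^l$ with law $\mu$, and endogenous states lie in a Borel set $X\subset\mathbb R^n$. At a state $s=(z,x)$ in $S=Z\times X$ the agent selects the next endogenous state $y\in\Gamma(s)\subset X$ and an action $c\in\Omega(s,y)\subset\mathbb R^m$. We then call $(s,y,c)$ *feasible*. The correspondence $\Gamma$ is defined on $S$, and $\Omega$ on the graph $H$ of $\Gamma$. Both are continuous with nonempty compact values.

Returns lie in a closed interval $\Lambda\subset\mathbb R$ that contains zero and may be unbounded.[^1] The aggregator $W:\Omega(H)\times\Lambda\to\Lambda$ is continuous. For a function $f$ on $S$ we write $\bar f(y)=\int f(z,y)\,\mu(dz)$. The Bellman equation is $f=Mf$, where

$$
(Mf)(s)=\sup_{y\in\Gamma(s)}\ \sup_{c\in\Omega(s,y)}W\big(c,\bar f(y)\big).
$$

[^1]: Durán allows any closed $\Lambda\subset\mathbb R\cup\{-\infty\}$ containing zero, but this is no more general. Under assumptions 1 and 4, $W(c,\lambda)$ is finite for finite $\lambda$, so $-\infty$ never occurs. If $\Lambda\cap\mathbb R$ has gaps, interpolate $W(c,\cdot)$ linearly across them. This preserves continuity, strict monotonicity and the Lipschitz constant.

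The four assumptions are Durán's, with his numbering.

**Assumption 1** For some continuous $\varphi:\Omega(H)\to\mathbb R_+$ and some constant $K\ge0$, we have $|W(c,0)|\le K\varphi(c)$ for all $c$.

**Assumption 2** For some continuous $\psi:S\to\mathbb R_+$, we have $\varphi(c)\le\psi(s)$ whenever $(s,y,c)$ is feasible.

**Assumption 3** The function $\bar\psi$ is finite and continuous on $X$.

**Assumption 4** The aggregator is strictly increasing and $\delta$-Lipschitz in its second argument, where $0<\delta<1$. For some $\alpha\in(0,1)$,

$$
\delta\,\bar\psi(y)\le\alpha\,\psi(s)\qquad\text{for all } s\in S,\ y\in\Gamma(s).
$$

A function $f$ on $S$ is *$\psi$-bounded* if $|f|\le r\psi$ for some constant $r$. Let $C_\psi$ be the set of continuous $\psi$-bounded functions $S\to\Lambda$. We never divide by $\psi$, so it may vanish, as it does in Durán's leading example.

**Example 1** In the AK model $Z\subset\mathbb R_+$, $X=\Lambda=\mathbb R_+$, $\Gamma(z,x)=[0,zx]$, $\Omega(z,x,y)=[0,zx-y]$ and $W(c,\lambda)=c^\theta+\delta\lambda$, with $0<\theta\le1$. If $\delta\int z^\theta\mu(dz)<1$, the assumptions hold with $\varphi(c)=c^\theta$ and $\psi(z,x)=(zx)^\theta$.

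The whole proof needs only one estimate. Let $(s,y,c)$ be feasible and let $p,q:Z\to\Lambda$ be integrable, so that their means lie in $\Lambda$. By assumption 4,

$$
|p-q|\le r\psi(\cdot,y)\quad\Longrightarrow\quad\Big|W\Big(c,\int p\,d\mu\Big)-W\Big(c,\int q\,d\mu\Big)\Big|\le\delta r\bar\psi(y)\le\alpha r\psi(s). \tag{1}
$$

Taking $q=0$ and using $|W(c,0)|\le K\psi(s)$ gives

$$
|p|\le r\psi(\cdot,y)\quad\Longrightarrow\quad\Big|W\Big(c,\int p\,d\mu\Big)\Big|\le(K+\alpha r)\psi(s). \tag{2}
$$

The next lemma and the idea of its proof are known: see Durán (2002, lemma 1) and Hernández-Lerma and Lasserre (1999, lemma 8.5.5).

**Lemma 1** *Under assumption 3, $\bar f$ is finite and continuous for every $f\in C_\psi$.*

*Proof:* Let $|f|\le r\psi$, so that $\bar f$ is finite. The two functions $r\psi\pm f$ are non negative and continuous, so $r\bar\psi\pm\bar f$ are lower semicontinuous by Fatou's lemma. Since $\bar\psi$ is continuous, both $\bar f$ and $-\bar f$ are lower semicontinuous. ■

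**Remark 1** We use the maximum theorem in the following form. Let $A$ be a Borel subset of a Euclidean space, $\Delta$ a continuous correspondence from $A$ to $\mathbb R^d$ with nonempty compact values, and $w$ a continuous real function on the graph of $\Delta$. Then $\max_{b\in\Delta(a)}w(a,b)$ is continuous in $a$ and is attained at a Borel function of $a$. This is Berge's theorem (Aliprantis and Border (2006, theorem 17.31)) together with the selection theorem in Stokey and Lucas (1989, theorem 7.6).

**Proposition 1** *Under assumptions 1 to 4 the Bellman equation has a solution in $C_\psi$. For any solution $f\in C_\psi$ there are Borel functions $g$ and $h$ on $S$ such that, for all $s$, the triple $(s,g(s),h(s))$ is feasible and $f(s)=W\big(h(s),\bar f(g(s))\big)$.*

*Proof:* Let $f\in C_\psi$. By lemma 1, $W(c,\bar f(y))$ is continuous in $(y,c)$. The graph $H$ is closed in $S\times X$, hence Borel. Apply remark 1 first to the choice of $c$ given $(s,y)\in H$, and then to the choice of $y$ given $s$. It shows that $Mf$ is continuous and provides Borel maximizers $c=k(s,y)$ and $y=g(s)$. Setting $h(s)=k(s,g(s))$ proves the second claim.

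By (2), $M$ maps $C_\psi$ into itself. The bound in (1) does not depend on the choice $(y,c)$, so for $f,f'\in C_\psi$,

$$
|f-f'|\le r\psi\quad\Longrightarrow\quad|Mf-Mf'|\le\alpha r\psi. \tag{3}
$$

From $|M0|\le K\psi$ we get $|M^{N+1}0-M^N0|\le K\alpha^N\psi$. As $\psi$ is locally bounded, $M^N0$ converges locally uniformly to a continuous $f:S\to\Lambda$, and

$$
|f-M^N0|\le\frac{K\alpha^N}{1-\alpha}\,\psi .
$$

The case $N=0$ shows that $f\in C_\psi$. Then (3) gives $M^{N+1}0\to Mf$ pointwise, so $Mf=f$. ■

## 3 PLANS AND THE PRINCIPLE OF OPTIMALITY

Assumptions 1 to 4 hold throughout this section. Histories $z^t=(z_1,\dots,z_t)\in Z^t$ have the product law $\mu^t$. The set $Z^0$ is a single point of mass one, so functions on it are constants.

A *plan* $(\mathbf c,\mathbf x)$ consists of Borel functions $c_t:Z^t\to\mathbb R^m$ and $x_{t+1}:Z^t\to X$ for $t\ge0$. Given an initial state $s_0=(z_0,x_0)$, the state at date $t\ge1$ is $s_t(z^t)=(z_t,x_t(z^{t-1}))$. The plan is *feasible from $s_0$* if $(s_t,x_{t+1},c_t)$ is feasible at every $z^t$ and every $t\ge 0$.

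Let $\sigma(z,\mathbf c)=(c_{t+1}(z,\cdot))_{t\ge0}$ be the continuation of $\mathbf c$ after a first shock $z$. The $N$ period returns and the total return are

$$
U_0=0,\qquad U_{N+1}(\mathbf c)=W\Big(c_0,\int U_N(\sigma(z,\mathbf c))\,\mu(dz)\Big),\qquad U(\mathbf c)=\lim_{N\to\infty}U_N(\mathbf c).
$$

In Durán's notation $U_N=R^N0$. We shall prove that these integrals and this limit exist. The *value* $v(s_0)$ is the supremum of $U(\mathbf c)$ over plans feasible from $s_0$, and a feasible plan is *optimal* if it attains this supremum.

Fix a solution $f\in C_\psi$ of the Bellman equation, a constant $B\ge K/(1-\alpha)$ with $|f|\le B\psi$, and one plan feasible from $s_0$. Put $f_t=f\circ s_t$ and $\psi_t=\psi\circ s_t$. Let $D_t$ be the set of Borel functions $F:Z^t\to\Lambda$ with $|F|\le B\psi_t$; it contains $0$ and $f_t$. For $F\in D_{t+1}$ define

$$
(T_tF)(z^t)=W\Big(c_t(z^t),\int F(z^t,z)\,\mu(dz)\Big).
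$$

Since $\psi_{t+1}(z^t,\cdot)=\psi(\cdot,x_{t+1}(z^t))$, the integral is finite and estimates (1) and (2) apply at each history. The function $T_tF$ is Borel, by Tonelli's theorem applied to the positive and negative parts of $F$. Because $K+\alpha B\le B$, estimate (2) shows that $T_t$ maps $D_{t+1}$ into $D_t$. Hence

$$
E_N=T_0T_1\cdots T_{N-1}\qquad(E_0\text{ the identity})
$$

maps $D_N$ into the real interval $[-B\psi(s_0),B\psi(s_0)]$.

The number $E_NF$ is the return from following the plan for $N$ periods and then receiving $F$. In particular, backward induction on $t$ shows that $(T_t\cdots T_{N-1}0)(z^t)$ is the $N-t$ period return of the continuation of $\mathbf c$ after $z^t$. So $U_N(\mathbf c)$ is well defined and equals $E_N0$.

**Lemma 2** *Let $F,G\in D_N$. Then*

*(a) $|E_NF-E_N0|\le\alpha^NB\psi(s_0)$, and*

*(b) if $F\ge G$, then $E_NF\ge E_NG$, with equality if and only if $F=G$ holds $\mu^N$ almost everywhere.*

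*Proof:* Let $P,Q\in D_{t+1}$. By (1), $|P-Q|\le r\psi_{t+1}$ implies $|T_tP-T_tQ|\le\alpha r\psi_t$. Applying this $N$ times, starting from $|F-0|\le B\psi_N$, gives (a).

Now let $P\ge Q$. Since $W$ is strictly increasing in its second argument, $T_tP\ge T_tQ$, with equality at $z^t$ exactly when $\int(P-Q)(z^t,z)\,\mu(dz)=0$. By Tonelli's theorem, $T_tP=T_tQ$ holds $\mu^t$ almost everywhere if and only if $P=Q$ holds $\mu^{t+1}$ almost everywhere. Applying this $N$ times gives (b). ■

**Proposition 2** *The total return $U(\mathbf c)$ exists, is finite, and is at most $f(s_0)$. It equals $f(s_0)$ if and only if $f_t=T_tf_{t+1}$ holds $\mu^t$ almost everywhere for every $t\ge0$.*

*Proof:* Put $u_N=E_Nf_N$, so that $u_{N+1}=E_N(T_Nf_{N+1})$. The plan is feasible and $f=Mf$, so

$$
f_N\ \ge\ W\big(c_N,\bar f(x_{N+1})\big)\ =\ T_Nf_{N+1}
$$

at every history. Lemma 2(b) therefore gives

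$$
f(s_0)=u_0\ge u_1\ge u_2\ge\cdots\ge-B\psi(s_0),
$$

where $u_N=u_{N+1}$ if and only if $f_N=T_Nf_{N+1}$ almost everywhere. The sequence $(u_N)$ has a finite limit, and by lemma 2(a) the sequence $U_N(\mathbf c)=E_N0$ has the same limit. This limit is at most $u_0$, and it equals $u_0$ exactly when $(u_N)$ is constant. ■

It remains to exhibit one plan for which the sequence is constant.

**Theorem 1** *Under assumptions 1 to 4, every feasible plan has a finite total return. The value function $v$ is well defined, continuous and $\psi$-bounded, and it is the only solution of the Bellman equation in $C_\psi$. An optimal plan exists from every initial state. A plan $(\mathbf c,\mathbf x)$ feasible from $(z_0,x_0)$ is optimal if and only if, for every $t\ge0$ and $\mu^t$ almost every $z^t$,*

$$
v\big(z_t,x_t(z^{t-1})\big)=W\Big(c_t(z^t),\int v\big(z,x_{t+1}(z^t)\big)\,\mu(dz)\Big). \tag{4}
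$$

*In particular, a feasible plan that satisfies (4) at all histories is optimal.*

*Proof:* Take any solution $f\in C_\psi$, with $g$ and $h$ as in proposition 1. Given $s_0$, define recursively $x_{t+1}=g\circ s_t$ and $c_t=h\circ s_t$. These functions are Borel and form a feasible plan with $f_t=T_tf_{t+1}$ everywhere. By proposition 2 this plan has total return $f(s_0)$, and every plan feasible from $s_0$ has a finite total return no larger than that. Hence the plan is optimal and $v=f\in C_\psi$. As $f$ was an arbitrary solution in $C_\psi$, there is only one. Finally, (4) is the equality condition of proposition 2 with $f=v$. ■

## 4 FURTHER COMMENTS

Durán calls the aggregator increasing, as distinct from non decreasing, and his proof of necessity uses this strictness. We use it only for the "only if" in lemma 2(b). With a non decreasing aggregator, all of theorem 1 therefore survives except the necessity of (4), which can fail.

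**Example 2** Let $Z$ and $X$ be single points, let actions range over $[0,1]$, and take $W(c,\lambda)=c$ and $\varphi=\psi=1$. Then $v=1$. The plan with $c_0=1$ and $c_t=0$ for $t\ge1$ is optimal, yet it violates (4) at every date $t\ge1$.

Our proof never compares nearby plans, and it makes no claim that $U$ is continuous. The route in Durán (2002, proposition 2) passes through continuity of $U$ in the product topology, on the set of action plans that are feasible from some initial state. This property is not part of the theorem, and it does not follow from assumptions 1 to 4.

**Example 3** In example 1 take $Z=\{1\}$ and $\theta=1$. Let $\mathbf c^j$ consume $\delta^{-j}$ at date $j$ and nothing at other dates. This is feasible from $x_0=\delta^{-j}$. The plans $\mathbf c^j$ converge coordinatewise to the zero plan, whose total return is $0$, but $U(\mathbf c^j)=1$ for all $j$.

The difficulty arises in lemma 4 of that paper, where convergence of action plans is taken to entail convergence of the associated state plans. Section 3 shows that the theorem holds regardless. These remarks, like all our numbered references to Durán, concern the 2002 working paper version.

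Finally, the argument uses $\varphi$ only through $|W(c,0)|\le K\psi(s)$, and it uses $\alpha<1$ but never $\delta<1$. It does need the bound on current returns to be two sided. Like the original theorem, it therefore does not cover logarithmic utility when zero consumption is feasible.
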